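# Optimal Gradient-Diverse Ensembles Collapse: Sharp Bounds on Model Disagreement via Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

*Gradient diversity* training penalizes similar input gradients among the base models of an ensemble, so that an adversarial example for one will not fool the others. We ask: *if such an objective is solved to optimality, how different are the base models?* Consider binary classifiers that are $B$-Lipschitz and $\beta$-smooth, a strongly convex loss, and any symmetric gradient penalty of strength $\lambda$. We prove that any two base models of any optimal ensemble differ on the data by order $\theta\approx(\lambda B^2/\beta)^{1/3}$ at most, and that a difference of $t$ has probability at most $e^{2-(t/\theta)^{3/2}/12}$. The bound holds for every data distribution, input dimension and ensemble size. Both exponents are optimal, and the rate $\beta^{-1/3}$ is attained by the cosine penalty of the TRS ensemble with cross-entropy loss. If the data density is bounded below, then once $\beta$ exceeds a nearly quadratic function of the dimension, *every* adversarial example with a given margin transfers to *every* base model. We also analyze the min–max TRS regularizer and multi-class models. The main tool is a folding operation that moves two models together while only exchanging their gradients.

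## I. Introduction

Adversarial examples often transfer between models. A family of defenses responds by training an ensemble whose members have dissimilar input gradients [1]–[4]. Yang et al. [1] gave this approach a theoretical basis. They upper bound transferability for smooth models whose loss gradients are dissimilar at every input, and they propose the Transferability Reduced Smooth (TRS) ensemble, which penalizes the *average* gradient similarity on the data. Their Figure 1 warns that two non-smooth models can have orthogonal gradients almost everywhere and nearly the same decision boundary.

That figure shows that a bad configuration exists. It leaves open what the training objective makes of it. *Does the objective prefer models that are really different, or near-copies with orthogonal gradients? How much smoothness does it take to change the answer?*

We show that the objective selects the near-copies. Given the scores $u_i,u_j$ of two base models and a level $\tau>0$, replace them by

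$$\min(u_i,\ u_j+\tau)\qquad\text{and}\qquad\max(u_j,\ u_i-\tau).\tag{1}$$

Away from the crease $\{u_i-u_j=\tau\}$, the new models have the same two gradients as the old ones, possibly exchanged. A symmetric penalty cannot detect this. The sum of the scores is also unchanged. But the scores have moved closer, so a strictly convex loss goes down. A smoothness constraint obstructs the move only in a thin layer around the crease. Comparing the gain with the cost of that layer, at all levels $\tau$, determines how far apart optimal models can be.

**Contributions.**

1. We bound the disagreement within every optimal ensemble, with no assumption on the data, and prove that the scale and the tail exponent are sharp (Theorems 1 and 2).
2. We derive a lower bound on transferability that has no gradient similarity term (Corollary 3).
3. We show that under a min–max smoothness loss of TRS type, the similarity weight has no effect on the limit of near-optimal ensembles (Theorem 4).
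4. We prove collapse for multi-class models, both for logit gradients and for softmax cross-entropy gradients (Theorems 5 and 6).

### Related Work

Cosine penalties appear in GAL [2], in local independence training (LIT) [3] and in TRS [1]. DRT [4] penalizes the norm of a sum of gradients, and FoRDE [5] repels the gradients of the true-label logits. The guarantees in [1], [4] and the later transferability bound of [6] take the gradient geometry of the models as given. To our knowledge, the minimizers of these objectives have not been characterized before.

It is known that gradients can be changed without changing predictions much. Srinivas and Fleuret [7] add a high-frequency sine wave, and Anders et al. [8] use directions normal to the data manifold. Those constructions do not preserve a prescribed smoothness bound and do not concern optima. Xu et al. [9] show that gradient orthogonality in input space need not recover classifiers of independent latent factors. Jeffares et al. [10] find that jointly trained members can collude to inflate *predictive* diversity. In our setting predictive diversity disappears.

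Our tools come from the calculus of variations. The exchange (1) is the min–max device of Aubry–Mather theory [11]. Fine mixtures of two gradients are the laminates of Ball and James [12]. The balance behind the exponent $1/3$ is the one in Müller's model of microstructure [13]. Our smoothing lemma is a form of Lasry–Lions regularization [14], close to Bernard's symmetric version [15], and it uses the regularity of convex envelopes [16]. We prove the version we need.

## II. Disagreement and Transferability at the Optimum

**Notations.** The data $(x,y)$ follow an arbitrary distribution on $\mathbb R^d\times\{\pm1\}$, with input marginal $P_{\mathcal X}$. Norms are Euclidean. A model is a score $u:\mathbb R^d\to I$, where $I$ is a compact interval of length $|I|$, and it predicts the sign of $u$. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. Let $\mathcal H$ be the class of all $B$-Lipschitz, $\beta$-smooth scores.

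The training loss $\phi(\cdot,y)$ is $\mu$-strongly convex and $L$-Lipschitz on $I$. The main example has confidences $f_y=\frac12+yu$, with $I\subset(-\frac12,\frac12)$, and cross-entropy $\phi=-\log f_y$. Here $\mu=1$, and $\mathcal H$ imposes the gradient and smoothness bounds of [1, Theorem 2] on the loss $1-f_y$. The squared loss and the logistic loss on bounded logits also qualify.

### A. Gradient Diversity Objectives

*What do the existing penalties have in common?* They depend only on the gradients, and they treat all base models alike.

**Definition 1 (Diversity Penalty).** Let $N\ge2$ and $\lambda>0$. A *diversity penalty of strength $\lambda$* is a bounded measurable function $W(x,y;p_1,\dots,p_N)$ of vectors $\|p_i\|\le B$ that is symmetric in $p_1,\dots,p_N$ and changes by at most $2\lambda/N$ when one $p_i$ is changed.

The TRS similarity loss

$$W_{\rm sim}=\lambda\binom N2^{-1}\sum_{i<j}|\cos(p_i,p_j)|$$

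has strength $\lambda$. We set the cosine to $0$ when either vector vanishes, as happens when a small constant is added to its denominator [3]. For two classes, cross-entropy gradients and score gradients have the same cosines, by the chain rule. The penalties of LIT and GAL and the gradient term of DRT also satisfy Definition 1.

**Definition 2 (Optimal Ensemble).** For $\mathbf u=(u_1,\dots,u_N)\in\mathcal H^N$, let

$$J(\mathbf u)=\mathbb E\Big[\frac1N\sum_{i}\phi(u_i(x),y)+W\big(x,y;\nabla u_1(x),\dots,\nabla u_N(x)\big)\Big].$$

The ensemble is *$\Delta$-optimal* if $J(\mathbf u)\le\inf J+\Delta$, and *optimal* if $\Delta=0$.

Optimal ensembles exist when $W$ is lower semicontinuous in the gradients, as $W_{\rm sim}$ is. This follows from the Arzelà–Ascoli theorem and Fatou's lemma.

### B. Upper Bound on Disagreement

Define

$$\theta=\left[\frac{8B^2}{\mu\beta}\Big(4\lambda+\frac{LB^2}{\beta}\Big)\right]^{1/3}.$$

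For $\beta\ge LB^2/\lambda$, this is $(\lambda B^2/\mu\beta)^{1/3}$ up to an absolute constant.

**Theorem 1 (Upper Bound on Disagreement).** *Let $W$ be a diversity penalty of strength $\lambda$, and let $i\ne j$. Every $\Delta$-optimal ensemble satisfies*

$$\mathbb E|u_i(x)-u_j(x)|^3\le12\,\theta^3+12|I|N\Delta/\mu .$$

*Every optimal ensemble satisfies, for all $T>0$,*

$$\Pr\big(|u_i(x)-u_j(x)|>T\big)\le e^{-\Lambda(T)},\qquad\Lambda(T):=\tfrac1{12}(T/\theta)^{3/2}-2 .$$

The proof is in Appendix B. We smooth the fold (1) without increasing $B$ or $\beta$, obtain one inequality for each level $\tau$, and integrate over $\tau$.

**Implications.** The scale $\theta$ does not depend on $d$, on $N$, on the data or on the form of the penalty. In particular, many equally predictive features in the task do not prevent collapse. To keep a fixed disagreement $\gamma$ as $\beta$ grows, the strength must grow at least like $\mu\gamma^3\beta/B^2$. Smoothness therefore does more than tighten a bound: without it, a penalty of any fixed strength produces no disagreement on the data in the limit.

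### C. Lower Bounds on Disagreement

*Can Theorem 1 be improved?* Its form cannot.

**Theorem 2 (Lower Bounds on Disagreement).** *Let $N=2$.*

*(a) Let $d=B=1$, $I=[-1,1]$ and $\phi(s,y)=(s-y)^2$. Suppose $\lambda\beta\ge49$ and $1/\beta\le T\le1/2$. There are a data distribution and a continuous penalty of strength $\lambda$ for which every optimal ensemble has*

$$\Pr(|u_1-u_2|>T)\ge\tfrac12\exp\big(-15\,(T/\theta)^{3/2}\big).$$

*(b) Let $x$ be uniform on $[-0.1,0.1]^2$ and $y=\operatorname{sign}x_1$. Let $B=\sqrt2$ and $I=[-0.4,0.4]$, and use cross-entropy and $W_{\rm sim}$ with a fixed $\lambda\ge1$. There are $c_0,C_0>0$ such that, for all large $\beta$, every optimal ensemble has*

$$\mathbb E|\cos(\nabla u_1,\nabla u_2)|\le C_0\beta^{-2/3},\qquad\Pr\big(|u_1-u_2|\ge c_0\beta^{-1/3}\big)\ge\tfrac18 .$$

The proof is in Appendix C.

**Implications.** Part (a) matches Theorem 1 up to absolute constants. Part (b) shows that $\beta^{-1/3}$ is the true rate for the TRS similarity loss on one fixed task. On this task the scores $x_1\pm x_2$ are feasible on the data square. They have exactly orthogonal gradients and perpendicular decision boundaries, which is the intended outcome of training. The optimum instead drives the average cosine to zero with two models that converge to each other.

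### D. Lower Bound of Adversarial Transferability

Theorem 1 concerns benign inputs. *What happens at the inputs an attacker chooses?*

An attack is any random input $\mathcal A$ defined jointly with $(x,y)$. It is *$(\alpha,\gamma)$-effective* against model $i$ if $\Pr(y\,u_i(\mathcal A)<-\gamma)\ge1-\alpha$. Following [1], write $T_r=1$ if models $i$ and $j$ are both correct at $x$ and both wrong at $\mathcal A$. Let $\eta_i=\Pr(y\,u_i(x)\le0)$ be the risk of model $i$.

**Corollary 3 (Lower Bound on Transferability).** *For an optimal ensemble and an attack that is $(\alpha,\gamma)$-effective against model $i$,*

$$\Pr(T_r=1)\ge1-\alpha-\eta_i-\eta_j-\zeta,\qquad\zeta:=\Pr\big(|u_i(\mathcal A)-u_j(\mathcal A)|>\gamma\big).$$

*(a) If $\mathcal A$ has law $P_{\mathcal A}$ and $\Lambda(\gamma)>0$, then $\zeta\le\big(\mathrm{KL}(P_{\mathcal A}\|P_{\mathcal X})+\log2\big)/\Lambda(\gamma)$.*

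*(b) Suppose $P_{\mathcal X}$ dominates $\rho_0$ times Lebesgue measure on $[0,1]^d$, and $0<\gamma\le4B\sqrt d$. If*

$$\Lambda(\gamma/2)>d\log\frac{4B\sqrt d}{\gamma}+\log\frac1{\rho_0},$$

*then $|u_i-u_j|\le\gamma$ on the whole cube. Hence $\zeta=0$ for every attack with values in the cube.*

The proof is in Appendix B.

**Implications.** The lower bound in [1, Theorem 1] degrades as the gradients become less aligned. Corollary 3 applies however orthogonal they are on the data.

With the other parameters fixed, part (b) needs $\beta$ of order $(d\log d)^2$. The same argument with only the moment bound would need $\beta$ exponential in $d$.

Part (a) can remove the dimension entirely. Suppose training inputs are augmented with $\mathcal N(0,\sigma_0^2\mathrm{Id})$ noise, as in [4], and the attacker moves the input by at most $\epsilon$ before the noise is added. By convexity, the divergence is at most $\epsilon^2/2\sigma_0^2$.

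These results do not contradict the upper bound of [1], which assumes dissimilar gradients at *every* input. A folded ensemble can violate that assumption in layers of small probability, and an attack can cross those layers.

## III. The TRS Regularizer and Multi-Class Ensembles

### A. Min–Max Smoothness Loss

TRS does not constrain $\beta$ directly. It penalizes the largest gradient norm near each data point. *Does this substitute prevent collapse?* For continuously differentiable scores $u_i:\mathbb R^d\to I$ with bounded gradients, let

$$J_{\rm TRS}(\mathbf u)=\mathbb E\Big[\frac1N\sum_i\phi(u_i(x),y)+W_{\rm sim}+\frac{2\lambda_b}N\max_{\|\hat x-x\|_\infty\le\delta}\sum_i\|\nabla u_i(\hat x)\|\Big].$$

For $N=2$ this is the objective of [1], with the loss $1-f_y$ inside the smoothness term. For $N>2$ it is the variant in which all pairs share one point $\hat x$. Define also the single-model objective

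$$J_1(m)=\mathbb E\Big[\phi(m(x),y)+2\lambda_b\max_{\|\hat x-x\|_\infty\le\delta}\|\nabla m(\hat x)\|\Big].$$

**Theorem 4 (The Similarity Weight Has No Effect).** *For every $\lambda\ge0$, $\inf J_{\rm TRS}=\inf J_1$. There is $m^*\in L^2(P_{\mathcal X})$, independent of $\lambda$ and $N$, such that every ensemble satisfies*

$$\frac1N\sum_i\mathbb E\,(u_i-m^*)^2\le\frac2\mu\big(J_{\rm TRS}(\mathbf u)-\inf J_{\rm TRS}\big).$$

The proof is in Appendix D. The base models take turns being flat, which under our convention makes every cosine zero at no cost.

**Implications.** At its optimum this objective is gradient regularization of one model. That is consistent with the ablation in [1], where the smoothness loss alone gives most of the robustness to PGD.

### B. Multi-Class Ensembles

Now let $y\in\{1,\dots,C\}$. Model $i$ has a confidence vector $f_i(x)$ and the loss $\ell_i=-\log f_{i,y}(x)$. The objective $J$ is the expected average loss plus the expected penalty.

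**Theorem 5 (Logit Gradients).** *Let $f_i=\operatorname{softmax}(z_i)$, where the logits $z_{i,c}$ range over all real-valued $B$-Lipschitz, $\beta$-smooth functions. Apply a diversity penalty of strength $\lambda$ to $\nabla z_{1,y},\dots,\nabla z_{N,y}$. Then every $\Delta$-optimal ensemble satisfies*

$$\mathbb E\,\|f_i(x)-f_j(x)\|_{TV}^2\le12\Big(\frac{\lambda B^2}\beta\Big)^{2/3}+\frac{2B^2}\beta+N\Delta .$$

Confidences must sum to one, so they cannot be folded one label at a time. For cosines of the cross-entropy gradients we use spare input dimensions instead. Fix $0<\kappa<1/C$. Let $\mathcal G_\beta$ be the class of confidence maps whose coordinates are at least $\kappa$, $B$-Lipschitz and $\beta$-smooth.

**Theorem 6 (Cross-Entropy Gradients).** *Let $d\ge(N+1)C$. Let the penalty be $\lambda$ times the average over pairs of $|\cos(\nabla\ell_i,\nabla\ell_j)|$ with $N=2$, or of $\cos^2(\nabla\ell_i,\nabla\ell_j)$ with any $N$. Let $J^*$ be the infimum of $J$ over $\bigcup_\beta\mathcal G_\beta^N$. Every ensemble in this union satisfies*

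$$\mathbb E\,\big(f_{i,y}(x)-f_{j,y}(x)\big)^2\le4N\,(J(\mathbf f)-J^*).$$

*In particular, the left side tends to $0$ for optimal ensembles in $\mathcal G_\beta^N$ as $\beta\to\infty$.*

Both proofs are in Appendix E. Theorem 5 does not depend on the number of classes. Theorem 6 gives no rate, and we do not know whether it holds for $|\cos|$ with $N\ge3$.

## IV. Conclusion

A symmetric gradient penalty does not record which model owns which gradient, and a convex loss uses that freedom to pull the models together. With smoothness $\beta$, a disagreement of order $\beta^{-1/3}$ can remain, and no more.

Our results concern optima over function classes, and Theorem 1 is informative when $\beta$ is large compared with $\lambda B^2/\mu$. They do not describe a fixed architecture trained by gradient descent, or inputs far from the data. They are therefore compatible with the reported success of these methods. In the regime we study, however, any substantial diversity in a trained ensemble must come from limits of the architecture or the optimizer, since the objective itself removes it.

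## References

[1] Z. Yang, L. Li, X. Xu, et al. TRS: Transferability reduced ensemble via encouraging gradient diversity and model smoothness. arXiv:2104.00671, 2021.

[2] S. Kariyappa and M. K. Qureshi. Improving adversarial robustness of ensembles with diversity training. arXiv:1901.09981, 2019.

[3] A. S. Ross, W. Pan, L. A. Celi, and F. Doshi-Velez. Ensembles of locally independent prediction models. AAAI, 2020.

[4] Z. Yang, L. Li, X. Xu, B. Kailkhura, T. Xie, and B. Li. On the certified robustness for ensemble models and beyond. ICLR, 2022.

[5] T. Trinh, M. Heinonen, L. Acerbi, and S. Kaski. Input-gradient space particle inference for neural network ensembles. ICLR, 2024.

[6] Y. Zhang et al. Why does little robustness help? A further step towards understanding adversarial transferability. IEEE S&P, 2024.

[7] S. Srinivas and F. Fleuret. Rethinking the role of gradient-based attribution methods for model interpretability. arXiv:2006.09128, 2020.

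[8] C. J. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller, and P. Kessel. Fairwashing explanations with off-manifold detergent. ICML, 2020.

[9] Y. Xu, H. He, T. Shen, and T. Jaakkola. Controlling directions orthogonal to a classifier. arXiv:2201.11259, 2022.

[10] A. Jeffares, T. Liu, J. Crabbé, and M. van der Schaar. Joint training of deep ensembles fails due to learner collusion. arXiv:2301.11323, 2023.

[11] S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8, 1983.

[12] J. M. Ball and R. D. James. Fine phase mixtures as minimizers of energy. *Arch. Rational Mech. Anal.* 100, 1987.

[13] S. Müller. Singular perturbations as a selection criterion for periodic minimizing sequences. *Calc. Var. PDE* 1, 1993.

[14] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[15] P. Bernard. Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Sem. Mat. Univ. Padova* 124, 2010.

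[16] B. Kirchheim and J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris* 333, 2001.

## Appendix

Appendix A constructs the smooth fold. Appendices B and C prove the upper and lower bounds. Appendix D treats the min–max regularizer, and Appendix E treats multi-class models. Throughout, $w:=8B^2/\beta$.

### A. Smoothing and Folding Lemmas

**Lemma 7.** *For every $B$-Lipschitz $g:\mathbb R^d\to\mathbb R$ there is a $B$-Lipschitz, $\beta$-smooth function $Sg$ such that:*

*(i) $\inf g\le Sg\le\sup g$ and $|Sg-g|\le B^2/2\beta$;*

*(ii) if $g$ agrees with a $\beta$-smooth function on the closed ball of radius $4B/\beta$ about $x$, then $Sg(x)=g(x)$ and $\nabla Sg(x)=\nabla g(x)$.*

*Proof.* Call $v$ semiconvex if $v+\frac\beta2\|\cdot\|^2$ is convex, and semiconcave if $-v$ is semiconvex. For $B$-Lipschitz $v$, let $v^-$ be the supremum of its semiconvex minorants. This supremum is semiconvex and has three further properties.

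First, for each $x$ the function $z\mapsto v(x)-\frac{B^2}{2\beta}-\frac\beta2\|z-x\|^2$ is a semiconvex minorant. So is the constant $\inf v$, if it is finite. Hence $\max(\inf v,\ v-B^2/2\beta)\le v^-\le v$.

Second, for each $a$ the function $v^-(\cdot+a)-B\|a\|$ is a semiconvex minorant. Hence $v^-$ is $B$-Lipschitz.

Third, if $v$ is semiconcave then so is $v^-$. Indeed, $V=v+\frac\beta2\|\cdot\|^2$ satisfies

$$V(x+a)+V(x-a)\le2V(x)+2\beta\|a\|^2 .$$

The function $v^-+\frac\beta2\|\cdot\|^2$ is the convex envelope of $V$, namely the infimum of $\sum_kt_kV(x_k)$ over convex combinations $x=\sum_kt_kx_k$. Translating all the $x_k$ by $\pm a$ shows that the envelope satisfies the same inequality. Thus $v^--\frac\beta2\|\cdot\|^2$ is midpoint concave and continuous, hence concave.

Put $g^+=-(-g)^-$, the least semiconcave majorant of $g$, and $Sg=(g^+)^-$. Then $Sg$ is $B$-Lipschitz and satisfies (i). It is both semiconvex and semiconcave, so its mollifications have Hessians between $-\beta\,\mathrm{Id}$ and $\beta\,\mathrm{Id}$. It is therefore $\beta$-smooth.

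For (ii), let $q_\pm(z)=g(x)+\langle\nabla g(x),z-x\rangle\pm\frac\beta2\|z-x\|^2$. Inside the ball, $q_-\le g\le q_+$ by smoothness. Outside it the same holds, because $2B\|z-x\|\le\frac\beta2\|z-x\|^2$. Since $q_-$ is semiconvex and $q_+$ is semiconcave, we get $q_-\le Sg\le g^+\le q_+$. This gives (ii). ∎

**Lemma 8.** *Let $u,v$ be $B$-Lipschitz and $\beta$-smooth, and let $D=u-v$. Let $\sigma:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with slopes $\pm1$ and a locally finite set $Z$ of breakpoints. Then*

$$g_\pm=\tfrac12\big(u+v\pm\sigma(D)\big)$$

*are $B$-Lipschitz. If $\operatorname{dist}(D(x),Z)\ge w$, then $Sg_\pm(x)=g_\pm(x)$, and $(\nabla Sg_+(x),\nabla Sg_-(x))$ is a permutation of $(\nabla u(x),\nabla v(x))$.*

*Proof.* If $u$ and $v$ have increments $a$ and $b$ between two points, the increments of $g_\pm$ have size at most $\frac12(|a+b|+|a-b|)=\max(|a|,|b|)$. This gives the Lipschitz bound.

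Since $D$ is $2B$-Lipschitz, it stays within $w$ of $D(x)$ on the ball of radius $4B/\beta$ about $x$. The function $\sigma$ is affine on that range. So on the ball, $(g_+,g_-)$ equals $(u,v)$ or $(v,u)$ up to additive constants. Apply Lemma 7(ii). ∎

### B. Proof of the Disagreement Upper Bound (Theorem 1 and Corollary 3)

Put $D=u_i(x)-u_j(x)$ and $K=(4\lambda+LB^2/\beta)/\mu$, so that $\theta^3=Kw$.

**Lemma 9.** *For a $\Delta$-optimal ensemble and every $\tau>0$,*

$$\tau\,\mathbb E(D-\tau)_+\le K\Pr(|D-\tau|<w)+N\Delta/\mu .\tag{2}$$

*Proof.* Apply Lemma 8 to $u_i,u_j$ with $\sigma(s)=\min(s,2\tau-s)$. Then $g_\pm$ are the two functions in (1). They lie between $u_i$ and $u_j$ pointwise, so $Sg_\pm\in\mathcal H$.

Where $D\le\tau$, the values are unchanged. Where $D>\tau$, the values $(u_i,u_j)$ become $(u_j+\tau,u_i-\tau)$. Since $\phi(s,y)-\mu s^2/2$ is convex in $s$,

$$\phi(u_i,y)+\phi(u_j,y)-\phi(g_+,y)-\phi(g_-,y)\ge\mu\tau(D-\tau)_+ .$$

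Now replace $(u_i,u_j)$ by $(Sg_+,Sg_-)$. Where $|D-\tau|\ge w$, smoothing does not alter the values, and $W$ is unchanged by symmetry. Elsewhere, smoothing raises the sum of the two losses by at most $LB^2/\beta$, and $W$ rises by at most $4\lambda/N$. Multiplying the change in $J$ by $N$ gives

$$-N\Delta\le-\mu\tau\,\mathbb E(D-\tau)_++\mu K\Pr(|D-\tau|<w).\qquad∎$$

*Proof of Theorem 1.* Integrate (2) over $0<\tau<|I|$, and add the same inequality with $i$ and $j$ exchanged. We have

$$\int_0^{|I|}\tau(D-\tau)_+\,d\tau=\frac{D_+^3}{6},\qquad\int_{\mathbb R}\Pr(|D-\tau|<w)\,d\tau=2w .$$

Therefore $\frac16\mathbb E|D|^3\le2Kw+2|I|N\Delta/\mu$, which is the moment bound.

For the tail, let $\Delta=0$. We may assume $T\le|I|$, since otherwise the probability is zero. Strong convexity and the Lipschitz bound give $\mu|I|\le2L$. Hence $K/w\ge L/8\mu\ge T/16$, that is,

$$w\le4\sqrt{Kw/T}.$$

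Let $G(t)=\Pr(D>t)$. Fix $t\ge T/2$ and integrate (2) over $\tau\ge t+w$. The right side is at most $2Kw\,G(t)$. For any $r>0$, the left side is at least

$$\frac T4\,\mathbb E(D-t-w)_+^2\ge\frac{Tr^2}4\,G(t+w+r).$$

Choosing $r=e\sqrt{8Kw/T}$ gives

$$G(t+w+r)\le e^{-2}G(t),\qquad w+r\le12\sqrt{Kw/T}.$$

At least $\lfloor(T/\theta)^{3/2}/24\rfloor$ such steps fit between $T/2$ and $T$. Thus $\Pr(D>T)\le e^{-\Lambda(T)}\Pr(D>T/2)$. Adding the same bound for $-D$ completes the proof. ∎

*Proof of Corollary 3.* If $y\,u_i(\mathcal A)<-\gamma$ and $|u_i(\mathcal A)-u_j(\mathcal A)|\le\gamma$, then both models are wrong at $\mathcal A$. The first claim follows from the union bound.

For (a), let $E=\{|u_i-u_j|>\gamma\}$. Data processing for the indicator of $E$ gives

$$\mathrm{KL}(P_{\mathcal A}\|P_{\mathcal X})\ge P_{\mathcal A}(E)\log\frac1{P_{\mathcal X}(E)}-\log2 .$$

By Theorem 1, $\log(1/P_{\mathcal X}(E))\ge\Lambda(\gamma)$.

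For (b), suppose $|u_i-u_j|>\gamma$ at a point of the cube. That point lies in a subcube of side $\gamma/(4B\sqrt d)$. On this subcube $|u_i-u_j|>\gamma/2$, because the difference is $2B$-Lipschitz. The subcube has probability at least $\rho_0(\gamma/4B\sqrt d)^d>e^{-\Lambda(\gamma/2)}$, contradicting Theorem 1. ∎

### C. Proof of the Disagreement Lower Bounds (Theorem 2)

Write $m=(u_1+u_2)/2$ and $h=(u_1-u_2)/2$. Both are $B$-Lipschitz and $\beta$-smooth.

*Proof of (a).* Put $k=7\sqrt{T\beta/\lambda}$, and note that $k\le\beta$. Let $x$ have density $\rho\propto e^{-k|x|}$ on $[-T,T]$, and let $y$ be an independent fair sign. Take $W=\lambda(1-|p_1-p_2|/2)$. With $b=1-|h'|\ge0$,

$$J=1+\mathbb E\,[m^2+h^2+\lambda b].$$

Since $T\le1/2$ and $\beta\ge2$, the pair $(x,-x)$ on $[-T,T]$ extends to an ensemble in $\mathcal H^2$. Its objective is $J_0=1+\mathbb Ex^2$.

Now take any ensemble. After exchanging the models if necessary, assume $h'(0)\ge0$. Put $v(x)=h(x)-h(0)-x$. We claim that

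$$\mathbb E|v|\le23\beta k^{-2}\,\mathbb Eb .\tag{3}$$

Let $x_0$ be the first zero of $h'$ in $[0,T]$. If there is none, omit the terms involving $x_0$ below. We have $|v'|=b$ before $x_0$, and $|v'|\le2$ after it. Since $\int_s^T\rho\le\rho(s)/k$ for $s\ge0$,

$$\int_0^T|v|\rho\le\frac1k\int_0^T|v'|\rho\le\frac1k\int_0^Tb\rho+\frac{2\rho(x_0)}{k^2}.$$

On $[x_0-1/\beta,x_0]\subset[-T,T]$, we have $b(s)\ge1-\beta(x_0-s)$ and $\rho(s)\ge\rho(x_0)/e$. Hence $\rho(x_0)\le2e\beta\,\mathbb Eb$. The same argument applies on $[-T,0]$. Adding the two halves gives $\mathbb E|v|\le(1/k+8e\beta/k^2)\,\mathbb Eb$, which implies (3).

Because $\mathbb Ex=0$, we have $\mathbb E[x(h-x)]=\mathbb E[xv]\ge-T\,\mathbb E|v|$. Therefore

$$J-J_0\ge\mathbb E(h-x)^2+(\lambda-46T\beta/k^2)\,\mathbb Eb\ge\mathbb E(h-x)^2 .$$

So every optimal ensemble has $|u_1-u_2|=2|x|$ almost surely, and

$$\Pr(|u_1-u_2|>T)=\frac{e^{-kT/2}}{1+e^{-kT/2}}\ge\tfrac12\exp\big(-3.5\,T^{3/2}\sqrt{\beta/\lambda}\big).$$

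Here $\mu=2$ and $L=4$, so $\theta^3=16(\lambda+1/\beta)/\beta\le16.4\,\lambda/\beta$. The stated bound follows. ∎

*Proof of (b).* Let $\psi(s)=-\log(\frac12+s)$ and $J_0=\mathbb E\psi(|x_1|)$. Implied constants may depend on $\lambda$.

*Step 1: a competitor.* Let $r=\beta^{-1/3}$. Let $\bar x_1$ be $x_1$ clipped to $[-0.2,0.2]$, and put

$$g_\pm=\bar x_1\pm\operatorname{dist}(x_2,2r\mathbb Z).$$

For large $\beta$, these functions are $\sqrt2$-Lipschitz with values in $I$, so $Sg_\pm\in\mathcal H$. By Lemma 7, smoothing changes values and gradients only on a set of probability $O(1/\beta r)$. Elsewhere on the data square, the gradients are orthogonal and the average loss is $\psi(|x_1|)+O(r^2)$. Hence

$$\inf J\le J_0+O(\beta^{-2/3}).\tag{4}$$

*Step 2: optimal gradients.* Let $\omega(s)=\psi(|s|)-\psi(0.1)$. On $[-0.1,0.1]$ it takes values in $[0,\frac12]$, and it vanishes at the endpoints. By convexity, the average loss is at least

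$$\psi(ym)\ge\psi(|x_1|)+\omega'(x_1)(m-x_1).$$

Put $p=\nabla m$ and $q=\nabla h$. Integration by parts in $x_1$ gives

$$J-J_0\ge\mathbb E\big[\omega(x_1)(1-p_1)+\lambda|\cos(\nabla u_1,\nabla u_2)|\big].$$

The Lipschitz constraints say that $\|p\|^2+\|q\|^2+2|\langle p,q\rangle|\le2$. Put $c=\frac12\big|\|p\|^2-\|q\|^2\big|$. Then $c\le|\cos(\nabla u_1,\nabla u_2)|$ and $\|p\|^2\le1+c$. So the defect $\mathcal E=1-p_1+c$ satisfies $\mathcal E\ge c/2\ge0$. Using $\lambda\ge1$ and (4), every optimal ensemble has

$$\mathbb E[\omega(x_1)\mathcal E]+\tfrac12\mathbb E|\cos(\nabla u_1,\nabla u_2)|=O(\beta^{-2/3}).$$

This proves the first assertion.

If $\mathcal E=0$, then $c=0$ and $p=(1,0)$, and the constraints force $q=(0,\pm1)$. By compactness, $\mathcal E$ is bounded below by a positive constant on the feasible pairs $(p,q)$ with $|q_2|\le\frac12$. Hence the set

$$F=\{|x_1|\le0.05,\ |\partial_2h|\le\tfrac12\}$$

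has probability at most $C_1\beta^{-2/3}$ for some constant $C_1$.

*Step 3: separation.* Cut each vertical line of the strip $|x_1|\le0.05$ into equal segments of length $l$, where $\frac1{32C_1}\le l\beta^{1/3}\le\frac1{16C_1}$. This is possible for large $\beta$.

Call a segment bad if $|\partial_2h|\le\frac14$ somewhere on it. By smoothness, a bad segment meets $F$ in length at least $1/4\beta$. So the bad segments have total probability at most $4\beta l\Pr(F)\le\frac14$. The strip has probability $\frac12$, so the other segments have probability at least $\frac14$.

On each of those, $h$ is monotone with $|\partial_2h|>\frac14$, and so $|h|\ge l/16$ on at least half of the segment. Therefore $\Pr(|u_1-u_2|\ge l/8)\ge\frac18$. ∎

### D. Proof for the Min–Max Regularizer (Theorem 4)

Let $\bar u$ be the average score. Strong convexity, the triangle inequality and $W_{\rm sim}\ge0$ give

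$$J_{\rm TRS}(\mathbf u)\ge J_1(\bar u)+\frac\mu{2N}\sum_i\mathbb E(u_i-\bar u)^2 .\tag{5}$$

Conversely, fix a score $m$ and an integer $n\ge2$. Cut $I$ into $nN$ equal cells. Define a smooth map $\pi_i:I\to I$ by $\pi_i(\min I)=\min I$ and the following rule. Inside each cell with index congruent to $i$ modulo $N$, the derivative $\pi_i'$ is a bump with values in $[0,N]$ and integral $(1-1/n)|I|/n$. Elsewhere $\pi_i'=0$. Then $|\pi_i(s)-s|\le2|I|/n$.

For $u_i=\pi_i\circ m$, at most one gradient is nonzero at each input. So $W_{\rm sim}=0$ and $\sum_i\|\nabla u_i\|\le N\|\nabla m\|$. Hence $J_{\rm TRS}(\mathbf u)\le J_1(m)+2L|I|/n$. Together with (5), this proves that the infima are equal.

The functional $J_1$ is $\mu$-strongly convex in $L^2(P_{\mathcal X})$. A minimizing sequence $m_n$ is therefore Cauchy, and we call its limit $m^*$. For any score $m$ and $0<t<1$,

$$\inf J_1\le(1-t)J_1(m_n)+tJ_1(m)-\tfrac\mu2t(1-t)\,\mathbb E(m-m_n)^2 .$$

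Let $n\to\infty$, divide by $t$, and let $t\to0$. This gives $J_1(m)-\inf J_1\ge\frac\mu2\mathbb E(m-m^*)^2$. Apply it to $m=\bar u$ in (5), and use

$$\frac1N\sum_i(u_i-m^*)^2=(\bar u-m^*)^2+\frac1N\sum_i(u_i-\bar u)^2 .\qquad∎$$

### E. Proofs for Multi-Class Ensembles (Theorems 5 and 6)

*Proof of Theorem 5.* Let $\operatorname{lse}(z)=\log\sum_ce^{z_c}$ and $\bar z=(z_i+z_j)/2$. The sum of the two losses exceeds twice the loss of $\bar z$ by

$$\Gamma=\operatorname{lse}(z_i)+\operatorname{lse}(z_j)-2\operatorname{lse}(\bar z)=-2\log A,\qquad A=\sum_c\sqrt{f_{i,c}f_{j,c}}.$$

By Cauchy–Schwarz, $\|f_i-f_j\|_{TV}^2\le1-A^2\le\Gamma$. It therefore suffices to bound $\mathbb E\Gamma$.

Fix $r>0$ and draw $\xi$ uniformly from $[0,r]$. For every label $c$, apply Lemma 8 to $z_{i,c},z_{j,c}$ with $\sigma(s)=\operatorname{dist}(s-\xi,2r\mathbb Z)$. Three costs arise.

- Before smoothing, the new logits are $\bar z\pm v$ with $v\in[0,r/2]^C$. The second derivative of $t\mapsto\operatorname{lse}(\bar z+tv)$ is a variance of the entries of $v$, so it is at most $r^2/16$. Thus $\Gamma$ is replaced by a quantity at most $r^2/16$.
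- Smoothing moves each logit by at most $w/16$. It raises the sum of the two losses by at most $w/4$.
- The penalty changes only if $z_{i,y}-z_{j,y}$ is within $w$ of $\xi+r\mathbb Z$. For each $(x,y)$, this has probability at most $2w/r$ over $\xi$, and the change is at most $4\lambda/N$.

Averaging over $\xi$ and using $\Delta$-optimality gives

$$\mathbb E\Gamma\le N\Delta+\frac{r^2}{16}+\frac w4+\frac{8\lambda w}r .$$

Take $r=4(\lambda w)^{1/3}$. ∎

*Proof of Theorem 6.* Since $\nabla\ell_i=-\nabla f_{i,y}/f_{i,y}$, the cosines can be computed from the confidences. Mixing every model with the uniform vector, with a weight tending to zero, preserves all cosines. We may therefore assume that all gradients have norm at most some $B'<B$, and that all confidences are at least some $\kappa'>\kappa$. Put $m=(f_i+f_j)/2$ and $h=(f_i-f_j)/2$.

*Step 1: a pointwise comparison.* Let $p,q$ be vectors, not both zero. Let $v$ be orthogonal to $p+q$, with $\|v\|=\|p-q\|/2$. The vectors $p',q'=\frac12(p+q)\pm v$ satisfy

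$$\|p'\|^2=\|q'\|^2=\tfrac12(\|p\|^2+\|q\|^2),\qquad\langle p',q'\rangle=\langle p,q\rangle .$$

Hence $|\cos(p',q')|\le|\cos(p,q)|$. For any $g\perp v$, Cauchy–Schwarz also gives

$$\cos^2(p',g)+\cos^2(q',g)=\frac{\big(\|p\|\cos(p,g)+\|q\|\cos(q,g)\big)^2}{\|p\|^2+\|q\|^2}\le\cos^2(p,g)+\cos^2(q,g).$$

So in both cases of the theorem, replacing $(p,q)$ by $(p',q')$ does not raise the penalty, provided $v$ is orthogonal to the other models' gradients.

*Step 2: localization.* Fix $\epsilon>0$. Partition $\mathbb R^d$ according to which of the $NC$ gradients $\nabla f_{l,c}$ vanish. By inner regularity, choose compact subsets of the parts with total probability greater than $1-\epsilon$. On these sets the nonzero gradients are bounded away from zero.

For small $a>0$, choose inside them finitely many disjoint compact sets $K_\nu$ of diameter less than $a$, each within one part, still with total probability greater than $1-\epsilon$. Pick $x_\nu\in K_\nu$. Pick smooth cutoffs $0\le\chi_\nu\le1$, equal to $1$ near $K_\nu$, with disjoint supports within distance $a$ of $x_\nu$.

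*Step 3: the new pair.* Since $d\ge(N+1)C$, there are orthonormal vectors $e^\nu_1,\dots,e^\nu_C$ orthogonal to all the gradients at $x_\nu$. Let $A^\nu$ be a $C\times C$ matrix whose rows have the same Gram matrix as the vectors $\nabla h_c(x_\nu)$. Its rows sum to zero, because $\sum_c\nabla h_c=0$.

Let $s$ be a smooth $1$-periodic function with $|s'|\le1$, and with $|s'|=1$ outside a fraction $\epsilon/C$ of the period. With independent phases $\xi_k$ uniform on $[0,1]$, define

$$\tilde h_c(x)=\sum_\nu\chi_\nu(x)\sum_kA^\nu_{ck}\;r\,s\big(\langle e^\nu_k,x\rangle/r+\xi_k\big).$$

Replace $(f_i,f_j)$ by $m\pm\tilde h$. The new confidences sum to one, and $\tilde h=O(r)$ uniformly as $r\to0$.

On the support of $\chi_\nu$, the gradient $\nabla\tilde h_c$ is within $O(r)$ of a vector that is orthogonal to $\nabla m_c(x_\nu)$ and has length at most $\|\nabla h_c(x_\nu)\|$. Also $\|\nabla m_c\|^2+\|\nabla h_c\|^2\le B'^2$. Taking $a$ small and then $r$ small, the new models therefore lie in $\mathcal G_{\beta'}$ for some finite $\beta'$.

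*Step 4: the objective.* With probability at least $1-2\epsilon$ over the data and the phases, $x$ lies in some $K_\nu$ and all $C$ values of $|s'|$ equal $1$. On this event, $\nabla\tilde h_y(x)$ has length exactly $\|\nabla h_y(x_\nu)\|$ and is orthogonal to all the gradients at $x_\nu$.

If $\nabla f_{i,y}$ and $\nabla f_{j,y}$ both vanish on $K_\nu$, so do the new gradients, and the penalty is unchanged. Otherwise Step 1 applies at $x_\nu$. By uniform continuity on the compact sets of Step 2, it applies at $x$ with an error that tends to $0$ with $a$.

Finally, strong convexity of $-\log$ on $(0,1]$ shows that the sum of the two losses falls by at least $\frac14(f_{i,y}-f_{j,y})^2-O(r)$. Average over the phases, and let $r$, then $a$, then $\epsilon$ tend to zero. We obtain

$$J^*\le J(\mathbf f)-\frac1{4N}\,\mathbb E(f_{i,y}-f_{j,y})^2 .$$

The classes $\mathcal G_\beta$ increase with $\beta$, so their optimal values decrease to $J^*$. This proves the last assertion. ∎
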